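\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\calH}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{Sharp Error Propagation in Neural Gradient Flows:\\ Tracking at the Best-Approximation Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely the neural minimizing movement scheme (MMS) follows the exact scheme in a Hilbert space. For an $m$-strongly convex energy and time step $\tau$, Zheng, Wang and Yang bound the tracking error by a one-step precision multiplied by $1+1/(\tau m)$. We prove an a priori bound that does not deteriorate as $\tau\to0$. Suppose the energy is $M$-smooth and the exact trajectory, of length $\ell$, stays within distance $d$ of a non-degenerate part of the model class with curvature bound $\Lambda$. Then the tracking error is at most $8\Gamma d$ for all time, where $\Gamma=1+\sqrt{M/m}+\min\{\Lambda\ell,(\tau m)^{-1/2}\}$, provided that $\Lambda\Gamma^2d$ is small and a step-size condition holds. The factor $\Gamma$ is optimal up to an absolute constant for all values of the parameters, and the exponent in the smallness condition cannot be lowered. No output isolation, injectivity radius or regularity along the computed trajectory is assumed. The result covers Gauss--Newton inner iterations with Levenberg--Marquardt damping and truncated conjugate gradients, and it extends to merely convex energies on finite horizons. We also prove linear convergence of the parameters when the approximation error is nonzero.
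\end{abstract}

\noindent\textbf{Keywords:} minimizing movement scheme, neural network optimization, quasi-optimality, Gauss--Newton method, error propagation

\section{Introduction}
Let $\calH$ be a real Hilbert space. We consider the problem and the associated gradient flow
\[
\min_{u\in\calH}\F[u],\qquad \partial_tu=-\nabla\F[u],
\]
where $\F$ is $m$-strongly convex with $m\ge0$, and $\nabla\F$ is $M$-Lipschitz with $M>0$. Discretizing the flow implicitly in time and by a neural network in space gives a sequence of nonconvex training problems \citep{park,hu}. This paper asks whether the trained networks follow the exact trajectory about as well as the architecture is able to represent it.

\subsection{Minimizing Movement Scheme (MMS)}
For a step $\tau>0$ and an initial state $u_0$, the exact MMS is
\begin{equation}\label{eq:mms}
u_{n+1}=J_\tau u_n,\qquad J_\tau v:=\operatorname*{argmin}_{y\in\calH}g(y;v),\qquad g(y;v):=\tfrac12\nm{y-v}^2+\tau\F[y].
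\end{equation}
The convexity constant, smoothness constant and condition number of $g(\cdot\,;v)$ are
\[
\nu:=1+\tau m,\qquad \mu:=1+\tau M,\qquad \kappa:=\mu/\nu .
\]
We run $N\ge1$ steps, where $N=\infty$ is allowed if $m>0$, and we put
\[
T_*:=\min\{N\tau,1/m\},\qquad h_n:=\nm{u_{n+1}-u_n},\qquad \ell:=\sum_{n<N}h_n .
\]
When $m>0$, the minimizer of $\F$ is denoted by $u^*$.

\subsection{Neural MMS and Reference Paths}
A network is a $C^1$ map $\Phi:\R^p\to\calH$, with Jacobian $A_w:=\mathrm D\Phi(w)$. The neural MMS computes $v_n=\Phi(w_n)$, where $w_{n+1}$ approximately minimizes $w\mapsto g(\Phi(w);v_n)$.

\citet[Theorems 27 and 28]{zwy} proved that $\sup_n\nm{v_n-u_n}\le\delta$ whenever $m>0$ and
\begin{equation}\label{eq:old}
\delta>\Bigl(1+\frac1{\tau m}\Bigr)\varepsilon .
\end{equation}
Here $\varepsilon$ bounds the difference between the neural and the exact proximal maps along the exact and computed trajectories. Their hypotheses include four conditions at every computed iterate: a non-degenerate Jacobian, a data condition, an injectivity-radius bound and output isolation. The last requires that distant parameters never give nearby functions. Their inner solver is the Riemannian gradient flow or gradient descent with the exponential map.

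Our assumption concerns the exact trajectory only. Fix $\lambda,L>0$ and set
\[
r:=\lambda/L,\qquad \Lambda:=L/\lambda^2 .
\]

\begin{definition}[Chart]
A closed ball $\bar B(\bar w,r)\subset\R^p$ is a \emph{chart} if $w\mapsto A_w$ is $L$-Lipschitz on it and $\nm{A_{\bar w}z}\ge2\lambda|z|$ for all $z\in\R^p$.
\end{definition}

\begin{assumption}[Reference path]\label{ass}
There are $d>0$ and charts $B_n=\bar B(\bar w_n,r)$, $0\le n\le N$, such that $\nm{\Phi(\bar w_n)-u_n}\le d$ for all $n$, and $\bar w_{n+1}\in B_n$ for $n<N$.
\end{assumption}

The algorithm does not use the points $\bar w_n$. The path may be long, and $\Phi$ need not be globally injective.

\subsection{Main Results}
We prove the following.
\begin{itemize}[leftmargin=*]
\item \textbf{Quasi-optimal tracking (Theorem~\ref{thm:main}).} Under Assumption~\ref{ass}, with a sufficiently accurate start and inner solves,
\begin{equation}\label{eq:new}
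\sup_n\nm{v_n-u_n}\le8\Gamma d,\qquad \Gamma=1+\sqrt{M/m}+\min\bigl\{\Lambda\ell,(\tau m)^{-1/2}\bigr\},
\end{equation}
provided that $128\Lambda\Gamma^2d\le1$ and a step-size condition holds. Each $u_n$ with $n\ge1$ lies within $\varepsilon$ of the model class, so $d$ takes the place of $\varepsilon$ (see Appendix~\ref{app:disc}). For $\tau M\le1$, the factor $\Gamma$ is at most three times the square root of the factor in \eqref{eq:old}. It also stays bounded as $\tau\to0$. The theorem includes $m=0$, with $N\tau$ in place of $1/m$.

\item \textbf{Matching lower bounds (Theorem~\ref{thm:sharp}).} The factor $\Gamma$ is optimal up to an absolute constant, jointly in $M/m$, $\Lambda\ell$ and $\tau m$. If $\Lambda\Gamma^2d$ is a large constant instead of a small one, the error can be of order one although $\Gamma d\to0$.

\item \textbf{The implemented inner solver (Theorem~\ref{thm:inner}).} Logarithmically many parameter-space Gauss--Newton steps suffice for \eqref{eq:new}. The steps may be damped, and the linear systems may be solved by truncated conjugate gradients (CG). \citet{zwy} pose the analysis of this solver as an open problem.

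\item \textbf{Parameter-space convergence (Theorem~\ref{thm:param}).} For $m>0$, the parameters converge linearly to a strict local minimizer of $\F\circ\Phi$ whose error is at most $\sqrt{M/m}\,d$. Theorem 33 of \citet{zwy} gives convergence of the parameters only for $\varepsilon=0$, growing inner solve times and $u_0$ close to $u^*$. We need none of these.

\item \textbf{Degenerate Jacobians (Corollary~\ref{cor:deg}).} After a Tikhonov regularization, the theorem applies to Jacobians of any rank. For two-layer $\tanh$ regression at width $W$, with a target of random-feature type, it gives the tracking error $O(W^{-1/2})$ for all time.
\end{itemize}

\noindent\textbf{Scope of this paper.} We bound the trial-space and inner-optimization errors together. The space $\calH$ may be an empirical $L^2$ space, but we do not estimate the sampling error. The smallness condition on $d$ is not needed for \eqref{eq:old}; Theorem~\ref{thm:sharp} shows that \eqref{eq:new} fails without it. Numerical constants are not optimized.

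\subsection{Related Work}
Three lines of work are closest to ours. Table~\ref{tab} compares their error bounds.

\paragraph{(i) Riemannian analysis of Gauss--Newton.}
\citet{cayci} analyzed Gauss--Newton training as a Riemannian gradient flow in output space. \citet{zwy} carried this view to Hilbert spaces and to many MMS steps. We take the setting, the non-degeneracy ball and the localization by sublevel sets from these two papers. Our stopping rule is a relative-error criterion of the kind used by \citet{rock} and \citet{abs}.

\paragraph{(ii) Bounds in terms of defects.}
\citet{zhang} and \citet{deleon} bound the error of sequentially trained parametrizations by accumulated residuals. \citet{flln} and \citet{ln} treat regularized schemes with singular Jacobians, and \citet{bon} include dynamical sampling. These results cover more general equations and need less geometry than ours. They control the error by defects, or by the approximability of the velocity in tangent spaces. Such quantities can be of order $\sqrt d$ when the true error is of order $d$ (Appendix~\ref{app:disc}).

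\paragraph{(iii) Quasi-optimality.}
The closest result in form is due to \citet{lubich}. It bounds the error of the time-continuous Dirac--Frenkel approximation of a Schr\"odinger equation by the distance of the solution to the manifold. Its constant contains an exponential Gr\"onwall factor that depends on curvature and time. Our two-point curvature inequalities are of the type used there. For linear Galerkin spaces that change in time, error estimates go back to \citet{dupont}, and our energy argument is in that tradition. We split the error along the tangent space at the computed point and charge each step for the angle through which this space turns. This avoids the exponential factor.

\begin{table}[ht]
\centering\small
\caption{Error bounds for evolutions on nonlinear model classes. The hypotheses differ between rows.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Time & Error controlled by & Amplification\\
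\midrule
\citet{lubich} & continuous & best approximation & exponential in time\\
\citet[Prop.~3.2]{flln} & continuous & velocity approximation & exponential in time\\
\citet[Thm.~4.1]{deleon} & discrete & computed residual & $1/(\tau m)$\\
\citet{zwy} & discrete & one-step precision & $1+1/(\tau m)$\\
This paper & discrete & best approximation & $8\Gamma$, optimal in order\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations and Organization}
We write $\nm\cdot$ for the norm of $\calH$ and for operator norms, and $|\cdot|$ for the Euclidean norm. The orthogonal projector onto the range of $A_w$ is $P_w$, and $P_w^\perp:=I-P_w$. We use the following standard facts \citep{bc}. For all $x,y\in\calH$,
\begin{equation}\label{eq:breg}
\max\Bigl\{\frac m2\nm{y-x}^2,\ \frac{\nm{\nabla\F[y]-\nabla\F[x]}^2}{2M}\Bigr\}\le\F[y]-\F[x]-\ip{\nabla\F[x],y-x}\le\frac M2\nm{y-x}^2 .
\end{equation}
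The same holds for $g(\cdot\,;v)$ with $(\nu,\mu)$ in place of $(m,M)$. The map $J_\tau$ is $\nu^{-1}$-Lipschitz, and $I-J_\tau$ is $1$-Lipschitz. In particular $h_n\le\nu^{-n}h_0$ and $\ell<\infty$.

Section~\ref{sec:geo} collects the geometric estimates, and Section~\ref{sec:inner} treats one subproblem. Section~\ref{sec:global} proves the tracking bound, Section~\ref{sec:param} the convergence of the parameters, and Section~\ref{sec:sharp} the lower bounds. The appendices contain one deferred proof and a comparison of assumptions.

\section{Local Geometry of the Model Class}\label{sec:geo}
All the geometry we need is in the next lemma. It compares points through chords instead of geodesics, so no injectivity radius appears.

\begin{lemma}[Two-point estimates]\label{lem:geo}
Let $w,w'$ lie in a common chart, and put $v=\Phi(w)$, $v'=\Phi(w')$. Then:
\begin{enumerate}[label=(\alph*),nosep]
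\item $\nm{A_wz}\ge\lambda|z|$ for all $z$, and $|w'-w|\le\nm{v'-v}/\lambda=\Lambda\nm{v'-v}\,r$;
\item $\nm{P_w^\perp(v'-v)}\le\nm{v'-v-A_w(w'-w)}\le\frac L2|w'-w|^2\le\frac\Lambda2\nm{v'-v}^2$;
\item $\nm{P_{w'}P_w^\perp}\le\Lambda\lambda|w'-w|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Throughout the chart, the Jacobian differs from its value at the center by at most $Lr=\lambda$. The same is true of its average over the segment $[w,w']$, which gives (a). Part (b) follows from $P_w^\perp A_w=0$, Taylor's formula and (a). For (c), the pseudoinverse satisfies $\nm{A_{w'}^\dagger}\le1/\lambda$, and $P_w^\perp P_{w'}=P_w^\perp(A_{w'}-A_w)A_{w'}^\dagger$. Take norms and adjoints.
\end{proof}

\section{Convergence of the Increment Subproblem}\label{sec:inner}
We first state what the outer analysis requires of an inner solver. We then show that inexact damped Gauss--Newton meets this requirement.

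\subsection{Admissible Steps and Inexact Directions}
\begin{definition}[Admissible step]
Let $\vartheta\ge0$, $v=\Phi(w)$ and $v_+=\Phi(w_+)$. The step from $w$ to $w_+$ is \emph{$\vartheta$-admissible} if
\[
|w_+-w|\le r/2,\qquad g(v_+;v)\le g(v;v),\qquad \nm{P_{w_+}\nabla g(v_+;v)}\le\vartheta\nm{v_+-v}.
\]
\end{definition}
Only the tangential part of the residual $\nabla g(v_+;v)=v_+-v+\tau\nabla\F[v_+]$ has to be small. Put $H(v):=\nm{J_\tau v-v}$. By \eqref{eq:breg}, $g(v;v)-g(J_\tau v;v)\le\frac\mu2H(v)^2$. The two lower bounds in \eqref{eq:breg} then give
\begin{equation}\label{eq:sub}
g(y;v)\le g(v;v)\quad\Longrightarrow\quad\nm{y-J_\tau v}\le\sqrt\kappa\,H(v),\qquad\nm{\nabla g(y;v)}\le\mu H(v).
\end{equation}

Fix $v$, and write $R_\omega:=\nabla g(\Phi(\omega);v)$. For $\gamma\in(0,1]$, call $z\in\R^p$ a \emph{$\gamma$-direction at $\omega$} if
\begin{equation}\label{eq:dir}
-\ip{R_\omega,A_\omega z}\ge\max\bigl\{\nm{A_\omega z}^2,\ \gamma\nm{P_\omega R_\omega}^2\bigr\}.
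\end{equation}
The Gauss--Newton direction $-A_\omega^\dagger R_\omega$ is a $1$-direction. Multiplying a $\gamma$-direction by $t\in(0,1]$ gives a $t\gamma$-direction, so shortened steps are included.

\begin{lemma}[Damping and truncated CG]\label{lem:cg}
Let $\omega$ lie in a chart, and let $\beta\ge0$. Let $z$ result from one or more CG iterations, started at zero, for $(A_\omega^*A_\omega+\beta I)z=-A_\omega^*R_\omega$. Then $z$ is a $\gamma$-direction with $\gamma=\lambda^2/(\nm{A_\omega}^2+\beta)$. If its relative error in the energy norm is at most $\eta<1$, one may also take $\gamma=(1-\eta^2)\lambda^2/(\lambda^2+\beta)$.
\end{lemma}
\begin{proof}
Drop the index $\omega$. Put $C=A^*A+\beta I$, $y=-A^*R$ and $z_*=C^{-1}y$. Since $|y|\ge\lambda\nm{PR}$, we may assume $y\ne0$. The CG iterate is the $C$-orthogonal projection of $z_*$ onto a subspace containing $y$. Hence $-\ip{R,Az}=|z|_C^2\ge\nm{Az}^2$, and
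\[
|z|_C^2\ge|y|^4/|y|_C^2\ge|y|^2/(\nm A^2+\beta).
\]
This is the first claim. For the second, $|z|_C^2=|z_*|_C^2-|z-z_*|_C^2\ge(1-\eta^2)\ip{R,AC^{-1}A^*R}$, and the singular value decomposition gives $AC^{-1}A^*\succeq\frac{\lambda^2}{\lambda^2+\beta}P$.
\end{proof}

\subsection{Convergence of Inexact Damped Gauss--Newton}
The inner iteration is
\begin{equation}\label{eq:gn}
\omega_0=w,\qquad\omega_{k+1}=\omega_k+z_k/\mu,\qquad z_k\text{ a $\gamma$-direction at }\omega_k .
\end{equation}
For least-squares energies, the factor $1/\mu$ gives the full Gauss--Newton step.

\begin{theorem}[Inner convergence]\label{thm:inner}
Let $v=\Phi(w)$. Suppose that $U:=\bar B(w,r/2)$ lies in a chart and that $16\Lambda\kappa H(v)\le1$. Put $f(\omega):=g(\Phi(\omega);v)$ and $f_*:=\min_Uf$. Then:
\begin{enumerate}[label=(\alph*),nosep]
\item the step from $w$ to any minimizer of $f$ on $U$ is $0$-admissible;
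\item the iterates \eqref{eq:gn} stay in $U$, and $f(\omega_k)-f_*\le(1-\frac\gamma{2\kappa})^k(f(w)-f_*)$;
\item for $0<\vartheta\le1$, the step from $w$ to $\omega_K$ is $\vartheta$-admissible whenever
\begin{equation}\label{eq:K}
K\ge\frac{4\kappa}\gamma\log\frac{4\mu}\vartheta .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Write $H=H(v)$, $\chi(\omega)=\nm{P_\omega R_\omega}$ and $S=\{\omega\in U:f(\omega)\le f(w)\}$. For $\omega\in S$, \eqref{eq:sub} and Lemma~\ref{lem:geo}(a) give
\begin{equation}\label{eq:S}
|\omega-w|\le2\Lambda\sqrt\kappa Hr\le r/8,\qquad \Lambda\nm{R_\omega}\le\Lambda\mu H\le\nu/16 .
\end{equation}
Thus the minimizers of $f$ on $U$ are interior critical points, which proves (a).

\emph{Step 1: descent.} Let $\omega\in S$, and let $z$ be a $\gamma$-direction at $\omega$. Put $q=-\ip{R_\omega,A_\omega z}$, $t=\nm{A_\omega z}/\mu$ and $\omega_+=\omega+z/\mu$. By \eqref{eq:dir}, $\mu t^2\le q/\mu$ and $t\le\nm{R_\omega}/\mu\le H$. Hence $|\omega_+-\omega|\le t/\lambda\le r/16$, and $\omega_+\in U$. By Lemma~\ref{lem:geo}, $\Phi(\omega_+)-\Phi(\omega)=A_\omega z/\mu+\zeta$ with $\nm\zeta\le\frac\Lambda2t^2\le t/32$. Smoothness of $g$ and \eqref{eq:S} yield
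\begin{equation}\label{eq:desc}
f(\omega_+)-f(\omega)\le-\frac q\mu+\Bigl(\frac1{32}+\frac12\Bigl(\frac{33}{32}\Bigr)^2\Bigr)\mu t^2\le-\frac q{3\mu}\le-\frac{\gamma\,\chi(\omega)^2}{3\mu}.
\end{equation}
In particular $\omega_+\in S$. Applying this to the exact Gauss--Newton direction shows that
\begin{equation}\label{eq:chi}
\chi(\omega)^2\le3\mu\,(f(\omega)-f_*)\qquad(\omega\in S).
\end{equation}

\emph{Step 2: linear rate.} Let $\omega\in S$, $\omega'\in U$ and $D=\nm{\Phi(\omega')-\Phi(\omega)}$. Lemma~\ref{lem:geo}(b) and \eqref{eq:S} give $|\ip{R_\omega,\Phi(\omega')-\Phi(\omega)}|\le\chi(\omega)D+\frac\nu{32}D^2$. Therefore
\begin{equation}\label{eq:two}
-\chi(\omega)D+\tfrac38\nu D^2\le f(\omega')-f(\omega)\le\chi(\omega)D+\mu D^2 .
\end{equation}
Minimizing the left side over $D$ gives $\chi(\omega)^2\ge\frac32\nu(f(\omega)-f_*)$. With \eqref{eq:desc}, this proves (b).

\emph{Step 3: stopping rule.} Let $\chi=\chi(\omega_K)$, $s=\nm{\Phi(\omega_K)-v}$ and $\epsilon=(1-\frac\gamma{2\kappa})^K\le\vartheta^2/(16\mu^2)$. By (b), $f(\omega_K)-f_*\le2\epsilon(f(w)-f(\omega_K))$. Combining this with \eqref{eq:chi} and the upper bound in \eqref{eq:two},
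\[
\chi^2\le6\mu\epsilon(\chi s+\mu s^2)\le\tfrac38(\vartheta s\chi+\vartheta^2s^2).
\]
This forces $\chi\le\vartheta s$. The other two admissibility conditions hold because $\omega_K\in S$.
\end{proof}

\begin{remark}[Continuous inner solver]
Along the Gauss--Newton flow $\dot\omega=-A_\omega^\dagger R_\omega$ started at $w$, we have $\frac{\mathrm d}{\mathrm dt}f=-\chi^2$. The flow stays in $S$ by \eqref{eq:S}. Steps 2 and 3 show that it gives a $\vartheta$-admissible step at every time $t\ge\frac4{3\nu}\log(4\mu/\vartheta)$. The results below therefore cover this solver as well.
\end{remark}

\section{Global Error Propagation for Inexact Neural MMS}\label{sec:global}
We split the error $e_n:=v_n-u_n$ along the tangent space at the computed point. With $P_n:=P_{w_n}$, put
\[
\xi_n:=\nm{P_ne_n},\qquad a_n:=\nm{P_n^\perp e_n}.
\]
The normal part does not accumulate. Indeed, if $w_n\in B_n$, then Lemma~\ref{lem:geo}(b) for the pair $w_n,\bar w_n$ gives
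\begin{equation}\label{eq:normal}
a_n\le d+\tfrac\Lambda2(\nm{e_n}+d)^2 .
\end{equation}
Normal error becomes tangential error in two ways: through the gradient of $\F$, and through the turning of the tangent space. We measure the turning by
\begin{equation}\label{eq:Theta}
k_n:=\inf_{z\in\R^p}\bigl\{2\lambda|z|+\nm{u_{n+1}-u_n-A_{\bar w_n}z}\bigr\},\qquad\Theta:=\Lambda\sum_{n<N}k_n .
\end{equation}
The choice $z=0$ shows that $\Theta\le\Lambda\ell$. The value of $\Theta$ can be much smaller when the trajectory moves along well-conditioned directions of the Jacobian.

\subsection{One-Step Error Decomposition}
Write $s_n:=\nm{v_{n+1}-v_n}$ and $G_n:=\nabla\F[v_{n+1}]-\nabla\F[u_{n+1}]$.

\begin{lemma}[One step]\label{lem:step}
Let $w_n,w_{n+1}\in B_n$, and let the step between them be $\vartheta$-admissible with $\vartheta\le1/12$. Then
\begin{gather}
\xi_{n+1}^2+\frac{\tau m}2\nm{e_{n+1}}^2+\frac\tau{2M}\nm{G_n}^2\le\xi_{n+1}\bigl(\nm{P_{n+1}e_n}+\vartheta s_n\bigr)+\tau\nm{G_n}a_{n+1},\label{eq:energy}\\
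\nm{e_{n+1}}\le\nm{e_n}+\vartheta s_n+\sqrt\kappa\,a_{n+1},\label{eq:rough}\\
s_n\le\tfrac32\bigl(h_n+\tau\nm{G_n}\bigr),\qquad\nm{P_{n+1}P_n^\perp}\le\tfrac43\Lambda\bigl(k_n+\tau\nm{G_n}+\vartheta s_n\bigr).\label{eq:angle}
\end{gather}
\end{lemma}
\begin{proof}
Let $\Delta u,\Delta v,\Delta w$ be the increments from $n$ to $n+1$, and let $R=\nabla g(v_{n+1};v_n)$. Since $\Delta u=-\tau\nabla\F[u_{n+1}]$,
\begin{equation}\label{eq:R}
R=\Delta v-\Delta u+\tau G_n=e_{n+1}-e_n+\tau G_n,\qquad\nm{P_{n+1}R}\le\vartheta s_n .
\end{equation}
Taking the inner product with $P_{n+1}e_{n+1}$ gives
\[
\xi_{n+1}^2+\tau\ip{G_n,e_{n+1}}\le\xi_{n+1}\bigl(\nm{P_{n+1}e_n}+\vartheta s_n\bigr)+\tau\ip{G_n,P_{n+1}^\perp e_{n+1}}.
\]
Adding \eqref{eq:breg} for the two orderings of $u_{n+1},v_{n+1}$ shows that $\ip{G_n,e_{n+1}}\ge\frac m2\nm{e_{n+1}}^2+\frac1{2M}\nm{G_n}^2$. This proves \eqref{eq:energy}.

Young's inequality, applied to both products in \eqref{eq:energy}, gives
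\[
\xi_{n+1}^2+\tau m\nm{e_{n+1}}^2\le(\nm{e_n}+\vartheta s_n)^2+\tau Ma_{n+1}^2 .
\]
Adding $a_{n+1}^2$ yields $\nu\nm{e_{n+1}}^2\le(\nm{e_n}+\vartheta s_n)^2+\mu a_{n+1}^2$, and \eqref{eq:rough} follows.

For \eqref{eq:angle}, put $A=A_{w_{n+1}}$ and $\bar A=A_{\bar w_n}$. Since $|\Delta w|\le r/2$, Lemma~\ref{lem:geo} gives $\Delta v=A\Delta w+\zeta$ with $\nm\zeta\le\frac\lambda4|\Delta w|\le s_n/4$. By \eqref{eq:R},
\[
s_n\le\nm{P_{n+1}\Delta v}+\nm\zeta\le h_n+\tau\nm{G_n}+(\vartheta+\tfrac14)s_n,
\]
which proves the first bound. Next, for every $z\in\R^p$,
\[
A(\Delta w-z)=P_{n+1}\bigl[(\Delta u-\bar Az)+(\bar A-A)z-\tau G_n+R-\zeta\bigr].
\]
Since $\nm{\bar A-A}\le\lambda$, it follows that
\[
\tfrac34\lambda|\Delta w|\le2\lambda|z|+\nm{\Delta u-\bar Az}+\tau\nm{G_n}+\vartheta s_n .
\]
Take the infimum over $z$ and apply Lemma~\ref{lem:geo}(c).
\end{proof}

\subsection{Accumulated Global Error Bounds}
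We now state the main theorem. Its proof keeps the normal error below $2d$ and bounds the effect of turning in two ways. The first adds up the angles and gives $\Theta$. The second uses Pythagoras' theorem and gives $\sqrt{T_*/\tau}$.

\begin{theorem}[Quasi-optimal tracking]\label{thm:main}
Let Assumption~\ref{ass} hold, and let
\[
\Gamma\ge1+\sqrt{MT_*}+\min\bigl\{\Theta,\sqrt{T_*/\tau}\bigr\},\qquad\delta:=8\Gamma d .
\]
Suppose that:
\begin{enumerate}[label=\textnormal{(H\arabic*)},nosep]
\item $128\Lambda\Gamma^2d\le1$;
\item $16\Lambda\kappa(h_0+\delta)\le1$;
\item $w_0\in B_0$, $\nm{v_0-u_0}\le\Gamma d$, and $\vartheta\ge0$ satisfies $64\Gamma\vartheta\le1$ and $4\vartheta\ell\le\Gamma d$.
\end{enumerate}
Then every sequence of $\vartheta$-admissible steps starting at $w_0$ has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item For all $n\le N$, we have $w_n\in B_n$ and $\nm{v_n-u_n}\le8\Gamma d$.
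\item If $m>0$, then $\nm{v_n-u^*}\le8\Gamma d+(1+\tau m)^{-n}\nm{u_0-u^*}$.
\item Theorem~\ref{thm:inner} applies at every $w_n$ with $n<N$. Thus an admissible step always exists, and for $\vartheta>0$ the iteration \eqref{eq:gn} finds one in the number of steps given by \eqref{eq:K}.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:normal}, (H1) and $d\le\delta/8$,
\begin{equation}\label{eq:2d}
w_n\in B_n\ \text{ and }\ \nm{e_n}\le\tfrac32\delta\quad\Longrightarrow\quad a_n\le d+2\Lambda\delta^2\le2d .
\end{equation}
In Steps 1--3, let $n<N$ be an index with $w_n\in B_n$ and $\nm{e_n}\le\delta$.

\emph{Step 1: localization.} Lemma~\ref{lem:geo}(a) in $B_n$ and (H2) give
\begin{equation}\label{eq:loc}
|w_n-\bar w_n|+|\bar w_{n+1}-\bar w_n|\le\Lambda(\delta+d)r+\Lambda(h_0+2d)r\le r/8 .
\end{equation}
Hence $\bar B(w_n,r/2)\subset B_n\cap B_{n+1}$, and so $w_{n+1}\in B_n\cap B_{n+1}$. Since $I-J_\tau$ is $1$-Lipschitz, $H(v_n)\le h_0+\delta$. By (H2), Theorem~\ref{thm:inner} applies at $w_n$.

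\emph{Step 2: a rough bound on the new error.} By \eqref{eq:sub},
\[
\nm{e_{n+1}}+d\le\nm{v_{n+1}-J_\tau v_n}+\nm{J_\tau v_n-J_\tau u_n}+d\le3\sqrt\kappa\,(h_0+\delta).
\]
We have $\kappa\le\min\{1+\tau M,M/m\}\le1+MT_*$, so $\sqrt\kappa\le\Gamma$. Now \eqref{eq:normal} and (H2) give
\[
\sqrt\kappa\,a_{n+1}\le\frac\delta8+\frac3{32}\Bigl(\nm{e_{n+1}}+\frac\delta8\Bigr).
\]
Also $s_n\le h_n+\delta+\nm{e_{n+1}}$, so (H3) gives $\vartheta s_n\le\frac3{64}\delta+\frac1{64}\nm{e_{n+1}}$. Inserting both bounds into \eqref{eq:rough} yields $\frac{57}{64}\nm{e_{n+1}}\le\frac54\delta$. Together with \eqref{eq:2d}, this shows that
\begin{equation}\label{eq:boot}
\xi_{n+1}\le\nm{e_{n+1}}\le\tfrac32\delta=12\Gamma d,\qquad a_n\le2d,\qquad a_{n+1}\le2d .
\end{equation}

\emph{Step 3: a recursion for the tangential error.} Splitting $e_n=P_ne_n+P_n^\perp e_n$ and using \eqref{eq:angle}, we obtain the two bounds
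\[
\nm{P_{n+1}e_n}\le\xi_n+3\Lambda d\bigl(k_n+\tau\nm{G_n}+\vartheta s_n\bigr),\qquad\nm{P_{n+1}e_n}\le\nm{e_n}\le\sqrt{\xi_n^2+4d^2}.
\]
Since $3\Lambda d\le\frac13$, \eqref{eq:angle} also gives $(1+3\Lambda d)\vartheta s_n\le2\vartheta(h_n+\tau\nm{G_n})$. Therefore
\[
\nm{P_{n+1}e_n}+\vartheta s_n\le\sqrt{\xi_n^2+b^2}+c_n+(3\Lambda d+2\vartheta)\,\tau\nm{G_n}
\]
holds for each of the two choices
\begin{equation}\label{eq:choice}
(b,c_n)=(0,\ 3\Lambda dk_n+2\vartheta h_n),\qquad(b,c_n)=(2d,\ 2\vartheta h_n).
\end{equation}
By (H1), (H3) and \eqref{eq:boot}, $(3\Lambda d+2\vartheta)\xi_{n+1}\le\frac7{128\Gamma}\cdot12\Gamma d\le d$. Thus \eqref{eq:energy} implies
\[
\Bigl(1+\frac{\tau m}2\Bigr)\xi_{n+1}^2+\frac\tau{2M}\nm{G_n}^2\le\xi_{n+1}\sqrt{\xi_n^2+b^2}+c_n\xi_{n+1}+3d\tau\nm{G_n}.
\]
Young's inequality on the first and last terms on the right gives
\begin{equation}\label{eq:rec}
\nu\,\xi_{n+1}^2\le\xi_n^2+b^2+9\tau Md^2+2c_n\xi_{n+1}.
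\end{equation}

\emph{Step 4: induction.} Statement (a) holds at index $0$ by (H3). Suppose it holds at the indices $0,\dots,n$, where $n<N$. Then \eqref{eq:rec} holds at all these indices. Let $X=\max_{j\le n+1}\xi_j$. Iterating \eqref{eq:rec} with one fixed choice from \eqref{eq:choice}, and using $\sum_{j=1}^N\nu^{-j}\le T_*/\tau$, we get
\[
X^2\le\xi_0^2+b^2T_*/\tau+9MT_*d^2+2X\sum_{j<N}c_j .
\]
Hence $X\le\xi_0+b\sqrt{T_*/\tau}+3d\sqrt{MT_*}+2\sum_{j<N}c_j$. The better of the two choices gives
\[
\nm{e_{n+1}}\le X+2d\le\nm{e_0}+4\vartheta\ell+d\Bigl(2+3\sqrt{MT_*}+\min\bigl\{6\Theta,2\sqrt{T_*/\tau}\bigr\}\Bigr)\le8\Gamma d .
\]
With Step 1, this closes the induction and proves (a) and (c). Part (b) follows from $J_\tau u^*=u^*$ and the Lipschitz bound for $J_\tau$.
\end{proof}

\begin{remark}[Uniformity in the time step]
Let $m>0$ and $E_n=\F[u_n]-\F[u^*]$. By \eqref{eq:breg}, $\nm{\nabla\F[u_{n+1}]}^2\ge2mE_{n+1}$ and
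\[
E_n\ge E_{n+1}+h_n\nm{\nabla\F[u_{n+1}]}+\tfrac m2h_n^2\ge\bigl(\sqrt{E_{n+1}}+\sqrt{m/2}\,h_n\bigr)^2 .
\]
Thus $\ell\le\bar\ell:=\sqrt{2E_0/m}$ for every $\tau$. One may take $\Gamma=3+\sqrt{M/m}+\Lambda\bar\ell$ and choose $\vartheta$ independently of $\tau$. Given (H1), condition (H2) then holds whenever $\tau M\le1$ and $64\Lambda\tau\nm{\nabla\F[u_0]}\le1$, because $\kappa\le2$, $\Gamma\ge4$ and $h_0\le\tau\nm{\nabla\F[u_0]}$. In this range, $\lceil8\gamma^{-1}\log(8/\vartheta)\rceil$ inner iterations suffice for all $n$ and $\tau$.
\end{remark}

\subsection{Degenerate Jacobians}
The graph of any network is non-degenerate. Passing to the graph, a viewpoint on regularization that appears in \citet[Remark 2.1]{flln}, lets us apply Theorem~\ref{thm:main} with no rank condition. We do this for regression, $\F[u]=\frac12\nm{u-u^*}^2$, with $u_0=\Phi(w_0)$. On $\calH\times\R^p$, define
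\[
\widehat\Phi(w)=\bigl(\Phi(w),\,2\lambda(w-w_0)\bigr),\qquad\widehat\F[u,y]=\F[u]+\tfrac12|y|^2 .
\]
The neural MMS for $(\widehat\Phi,\widehat\F)$ adds the penalty $2\lambda^2(|w-w_n|^2+\tau|w-w_0|^2)$ to $g(\Phi(w);v_n)$.

\begin{corollary}[Regularized neural MMS]\label{cor:deg}
Let $w\mapsto A_w$ be $L$-Lipschitz on $\R^p$. Suppose that $\nm{u^*-u_0-A_{w_0}z}\le L\varrho^2$ for some $\varrho>0$ and some $z$ with $|z|\le\varrho$. Put $\lambda=2^{12}L\varrho$. If $\vartheta\le1/192$ and $\max\{\tau,\vartheta\}\nm{u^*-u_0}\le\lambda\varrho$, then every sequence of $\vartheta$-admissible steps for $(\widehat\Phi,\widehat\F)$ starting at $w_0$ satisfies
\[
\sup_n\nm{\Phi(w_n)-u_n}\le2^{19}L\varrho^2 .
\]
\end{corollary}
\begin{proof}
Here $m=M=\kappa=1$, and every closed ball of radius $r=2^{12}\varrho$ is a chart for $\widehat\Phi$. The exact iterates are $(u_n,0)$, where $u_n=u_0+t_n(u^*-u_0)$ and $t_n=1-\nu^{-n}$. Take $\bar w_n=w_0+t_nz$. Taylor's formula gives
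\[
\nm{\widehat\Phi(\bar w_n)-(u_n,0)}\le\tfrac32L\varrho^2+2\lambda\varrho\le3\lambda\varrho=:d .
\]
Testing \eqref{eq:Theta} with $(t_{n+1}-t_n)z$ gives $k_n\le(t_{n+1}-t_n)(4\lambda\varrho+2L\varrho^2)$. Since $\Lambda\lambda\varrho=2^{-12}$, we get $\Theta\le1$ and may take $\Gamma=3$. Then $\delta=72\lambda\varrho\le2^{19}L\varrho^2$. The left sides of (H1) and (H2) are at most $3456/4096$ and $16\cdot73/4096$. Condition (H3) holds because $\ell=\nm{u^*-u_0}$.
\end{proof}

\begin{remark}[Two-layer networks]
Let $\calH=L^2(\pi)$ for a probability measure $\pi$ on a Euclidean unit ball, and let
\[
\Phi(w)(x)=W^{-1/2}\sum_{j=1}^W\bigl[\tanh(w^{(j)}\cdot x)-\tanh(w_0^{(j)}\cdot x)\bigr],
\]
where the $w_0^{(j)}$ are independent copies of a random vector $\omega$. Since $|\tanh''|\le1$, we may take $L=W^{-1/2}$. Suppose that $u^*(x)=\mathbb E[\tanh'(\omega\cdot x)\,a(\omega)\cdot x]$ with $|a|\le\bar a$. The choice $z^{(j)}=W^{-1/2}a(w_0^{(j)})$ gives $|z|\le\bar a$ and $\mathbb E\nm{u^*-A_{w_0}z}^2\le\bar a^2/W$. By Markov's inequality, with probability at least $1-\eta$ the corollary applies with $\varrho^2=\max\{\bar a^2,\bar a/\sqrt\eta\}$. The tracking error is then $O(W^{-1/2})$ for all $n$ and all $\tau\le\lambda\varrho/\nm{u^*}$. No eigenvalue of a Gram matrix enters.
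\end{remark}

\section{Parameter-Space Convergence}\label{sec:param}
When $d>0$ the tracking errors need not be summable, so they cannot be used to bound the length of the parameter path. We use instead that the iterates eventually stay in one chart, where they satisfy a Polyak--\L{}ojasiewicz inequality.

\begin{theorem}[Linear convergence of the parameters]\label{thm:param}
In Theorem~\ref{thm:main}, let $m>0$ and $N=\infty$, and put $Q=M/m$. Choose $n_0$ with $\nu^{-n_0}\nm{u_0-u^*}\le d$, and let $B=B_{n_0}$. Then $d_*:=\operatorname{dist}(u^*,\Phi(B))\le d$, and $\F\circ\Phi$ has a unique minimizer $w_\infty$ on $B$, which lies in the interior. Moreover,
\[
\nm{\Phi(w_\infty)-u^*}\le\sqrt Q\,d_*,\qquad|w_n-w_\infty|\le\frac{2\sqrt Q\,\delta}\lambda\Bigl(1+\frac{\tau m}3\Bigr)^{-(n-n_0)/2}\quad(n\ge n_0).
\]
In particular, if $u^*\in\Phi(B)$, then $v_n\to u^*$, even when the intermediate states $u_n$ are not representable.
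\end{theorem}
\begin{proof}
Note that $\Gamma\ge1+\sqrt Q$, and that $\nm{u_n-u^*}\le d$ for $n\ge n_0$.

\emph{Step 1: one chart.} If $n\ge n_0$ and $\bar w_n\in B$, then Lemma~\ref{lem:geo}(a) gives $|\bar w_n-\bar w_{n_0}|\le4\Lambda dr\le r/32$. By \eqref{eq:loc}, both $w_n$ and $\bar w_{n+1}$ then lie in $B$. By induction, $w_n,\bar w_n\in B$ for all $n\ge n_0$. Letting $n\to\infty$ gives $d_*\le d$.

\emph{Step 2: the limit.} Let $w_\infty$ minimize $\F\circ\Phi$ on the compact set $B$, and put $v_\infty=\Phi(w_\infty)$. Then $\F[v_\infty]-\F[u^*]\le\frac M2d_*^2$, so \eqref{eq:breg} gives
\[
\nm{v_\infty-u^*}\le\sqrt Q\,d_*,\qquad\nm{\nabla\F[v_\infty]}\le Md .
\]
Thus $|w_\infty-\bar w_{n_0}|\le\Lambda(\sqrt Q+2)dr<r$, and hence $P_{w_\infty}\nabla\F[v_\infty]=0$. For $v\in\Phi(B)$, \eqref{eq:breg}, Lemma~\ref{lem:geo}(b) and (H1) now give
\begin{equation}\label{eq:growth}
\F[v]-\F[v_\infty]\ge\tfrac12(m-\Lambda Md)\nm{v-v_\infty}^2\ge\tfrac m4\nm{v-v_\infty}^2 .
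\end{equation}
Since $\Phi$ is injective on $B$, the minimizer is unique.

\emph{Step 3: gradient domination.} Fix $n\ge n_0$. Put $V_n=\F[v_n]-\F[v_\infty]$, $D=\nm{v_n-v_\infty}$ and
\[
Y=\F[v_\infty]-\F[v_n]-\ip{\nabla\F[v_n],v_\infty-v_n}.
\]
We have $D\le\delta+(1+\sqrt Q)d\le9\Gamma d$. By \eqref{eq:breg}, $D\le\sqrt{2Y/m}$ and $\nm{\nabla\F[v_n]}\le Md+\sqrt{2MY}$. Lemma~\ref{lem:geo}(b) and (H1) therefore yield
\[
\ip{\nabla\F[v_n],P_n^\perp(v_n-v_\infty)}\le\tfrac\Lambda2D^2\bigl(Md+\sqrt{2MY}\bigr)\le\Lambda\bigl(Qd+\sqrt Q\,D\bigr)Y\le Y/2 .
\]
Since $V_n=\ip{\nabla\F[v_n],v_n-v_\infty}-Y$, it follows that
\[
V_n\le\nm{P_n\nabla\F[v_n]}D-\tfrac m4D^2\le\nm{P_n\nabla\F[v_n]}^2/m .
\]

\emph{Step 4: the rate.} Admissibility gives $V_n-V_{n+1}\ge s_n^2/(2\tau)$ and $\tau\nm{P_{n+1}\nabla\F[v_{n+1}]}\le(1+\vartheta)s_n$. With Step 3 and $2(1+\vartheta)^2\le3$, we get $V_n\ge(1+\tau m/3)V_{n+1}$. Finally, $V_{n_0}\le\frac M2(\delta+d)^2\le M\delta^2$. The claim follows from \eqref{eq:growth} and Lemma~\ref{lem:geo}(a).
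\end{proof}

\section{Sharpness of the Bounds}\label{sec:sharp}
In this section every subproblem is solved to global optimality over $\R^p$. The errors are therefore due to the scheme and not to an inner solver.

The main example is a helical tube that winds around the exact trajectory at distance $d$. Let $\calH=\R\times\mathbb C$ and $0<d\le\frac12$, and set
\begin{equation}\label{eq:helix}
\F[u]=\tfrac12\nm u^2,\qquad\Phi(x,\psi)=\bigl(x,\ e^{i\psi}-(1-d)e^{ix}\bigr),\qquad u_0=(\ell,0),\qquad w_0=(\ell,\ell).
\end{equation}
Among the equivalent values of $\psi_{n+1}$, we take one closest to $\psi_n$.

\begin{lemma}[Drift on a helical tube]\label{lem:helix}
Let $\ell\ge1024$ and $\tau\ell^2\le1$. Problem \eqref{eq:helix} satisfies Assumption~\ref{ass} with $N=\infty$, $\Lambda=16$ and $\bar w_0=w_0$. Its exact trajectory has length $\ell$, and $h_0\le1/\ell$. The globally optimal steps exist and are $0$-admissible. The error $e_*:=\sup_n\nm{v_n-u_n}$ satisfies:
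\begin{enumerate}[label=(\alph*),nosep]
\item $e_*\ge\min\{1/10,\ \ell d/160\}$;
\item $e_*>1/10$ if $\ell^2d\ge10^6$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:helix}.
\end{proof}

\begin{theorem}[Optimality of the factor and of the threshold]\label{thm:sharp}
Let $N=\infty$ and $\vartheta=0$.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $0<m\le M$, $\tau>0$ and $\bar\Theta\ge0$ be arbitrary, and put $\Gamma=1+\sqrt{M/m}+\min\{\bar\Theta,(\tau m)^{-1/2}\}$. For every sufficiently small $d$, there is a problem with $\Lambda\ell\le\bar\Theta$ that satisfies all hypotheses of Theorem~\ref{thm:main} and has $\sup_n\nm{v_n-u_n}\ge2^{-16}\Gamma d$.
\item There is a sequence of problems with $m=M=1$ and $\Lambda=16$ that satisfy all hypotheses except \textnormal{(H1)}, such that $\Lambda\Gamma^2d$ is constant, $\Gamma\to\infty$, and $\sup_n\nm{v_n-u_n}>1/10$.
\end{enumerate}
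By (b), no bound of the form $C\Gamma d$ holds if $\Gamma^2$ in \textnormal{(H1)} is replaced by $\Gamma^q$ with $q<2$.
\end{theorem}
\begin{proof}
(a) Put $Q=M/m$ and $\ell_1=\min\{\bar\Theta/16,(\tau m)^{-1/2}\}$. Then $\Gamma\le2\sqrt Q+16\ell_1$.

Suppose first that $\ell_1\le1024\sqrt Q$. On $\calH=\R^2$, take
\[
\F[x,y]=\tfrac12(mx^2+My^2),\qquad\Phi(w)=(w,\ d+w/\sqrt Q),\qquad u_0=0,\qquad w_0=\bar w_n=0 .
\]
Here $u_n=0$ and $\ell=0$, and we may take $\lambda=\frac12$ and $L=1$. The neural MMS is a proximal point iteration for the scalar quadratic $\F[\Phi(w)]=\frac m2(w^2+(w+\sqrt Qd)^2)$. It converges monotonically to $-\sqrt Qd/2$. For small $d$, the steps are $0$-admissible and (H1)--(H3) hold. The error is at least $\sqrt Qd/2\ge2^{-16}\Gamma d$.

Suppose now that $\ell_1>1024\sqrt Q$. Take \eqref{eq:helix} with $\ell=\ell_1$ and with the energy multiplied by $m$. Its gradient is $M$-Lipschitz, and the iterates are those of Lemma~\ref{lem:helix} with step $\tau m$. We have $\tau M\le Q/\ell^2\le1$, so $\kappa\le2$ and $16\Lambda\kappa h_0\le512/\ell\le\frac12$. Hence (H1)--(H3) hold for small $d$. Since $\Gamma\le17\ell$, Lemma~\ref{lem:helix}(a) gives an error of at least $\Gamma d/2720$ for small $d$.

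(b) Take \eqref{eq:helix} with $d=10^6/\ell^2$, $\Gamma=17\ell$ and any $\tau\le\ell^{-2}$, and let $\ell\to\infty$. Then $h_0+\delta\to0$, so (H2) holds for large $\ell$, and (H3) is immediate. Apply Lemma~\ref{lem:helix}(b).
\end{proof}

\section{Conclusions}
When the exact trajectory stays close enough to a non-degenerate part of the model class, the neural MMS tracks it to within a multiple of the approximation error. For strongly convex energies, the worst-case multiple has order $\sqrt{M/m}+\min\{\Lambda\ell,(\tau m)^{-1/2}\}$. Inexact damped Gauss--Newton attains this bound, and the parameters converge linearly.

Three questions are left open. We assume a Lipschitz gradient on $\calH$, which excludes $L^2$ flows of the Dirichlet energy. We do not relate the empirical problem to the population problem. Finally, our treatment of degenerate Jacobians uses regularization and a reference path near the initialization.

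\appendix
\section{Deferred Proof of Lemma~\ref{lem:helix}}\label{app:helix}
\begin{proof}
Write $b=1-d$, $\rho=1/(1+\tau)$ and $\sigma=1-\rho\le\ell^{-2}$.

\emph{Step 1: the hypotheses.} We have $u_n=(\rho^n\ell,0)$, so the trajectory has length $\ell$ and $h_0=\sigma\ell\le1/\ell$. The Jacobian of $\Phi$ is $1$-Lipschitz. Its Gram matrix has determinant $1+b^2\sin^2(\psi-x)\ge1$ and trace $2+b^2\le3$, so its eigenvalues are at least $1/3$. We may thus take $L=1$ and $\lambda=r=\frac14$, which gives $\Lambda=16$. The points $\bar w_n=(\rho^n\ell,\rho^n\ell)$ satisfy Assumption~\ref{ass}.

Up to a constant, $g(y;v)=\frac{1+\tau}2\nm{y-\rho v}^2$. Hence $v_{n+1}$ is a nearest point to $\rho v_n$ in the closed set $\Phi(\R^2)$. The energy does not increase, so $\nm{v_n}\le\nm{v_0}\le2\ell$, and
\[
\nm{v_{n+1}-v_n}\le2\sigma\nm{v_n}\le1/256 .
\]
It follows that $|x_{n+1}-x_n|\le1/256$ and $|e^{i\psi_{n+1}}-e^{i\psi_n}|\le2/256$. Thus $|w_{n+1}-w_n|\le(1+\pi)/256<r/2$, and the step is $0$-admissible.

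For the remaining steps assume that $e_*\le1/10$, since otherwise (a) and (b) both hold. Write $v_n=(x_n,\zeta_n)$, so that $|\zeta_n|\le e_*$, and put $n_1=\lceil1/(4\sigma)\rceil$.

\emph{Step 2: motion along the axis.} For $n<n_1$ we have $\rho^n\ge3/4$, so $0.74\ell\le x_n\le1.01\ell$. The point
\[
\Phi(x_n-\sigma x_n,\ \psi_n-\sigma x_n)=(\rho x_n,\ e^{-i\sigma x_n}\zeta_n)
\]
lies within $|\zeta_n|\sigma(x_n+1)\le\sigma x_n/5$ of $\rho v_n$. The nearest point $v_{n+1}$ does too. Hence $\alpha_n:=x_n-x_{n+1}$ lies in $[\frac12\sigma\ell,\frac54\sigma\ell]$. Since $\sigma\ell^2\le1$ and $\ell\ge1024$,
\begin{equation}\label{eq:alpha}
\rho\sin\alpha_n\ge\tfrac25\sigma\ell,\qquad0\le1-\rho\cos\alpha_n\le\sigma+\tfrac12\alpha_n^2\le2\sigma .
\end{equation}

\emph{Step 3: motion around the tube.} Let $\phi_n\in(-\pi,\pi]$ equal $\psi_n-x_n$ modulo $2\pi$, so that $\phi_0=0$. Put $y_n=1-be^{-i\phi_n}$. Then $\zeta_n=e^{i\psi_n}y_n$ and $|\zeta_n|=|e^{i\phi_n}-b|<1$. Thus $\cos\phi_n>0$, and
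\begin{equation}\label{eq:phi}
|\phi_n|\le2|\sin\phi_n|\le2|\zeta_n|,\qquad\operatorname{Re}y_n=\tfrac12(1-b^2+|\zeta_n|^2)\ge\tfrac12(d+|\zeta_n|^2).
\end{equation}
Given $x_{n+1}$, the optimal $e^{i\psi_{n+1}}$ is the point of the unit circle closest to
\[
be^{ix_{n+1}}+\rho\zeta_n=e^{i(x_{n+1}+\phi_n)}Z_n,\qquad Z_n:=1+(\rho e^{i\alpha_n}-1)y_n .
\]
Since $|Z_n-1|\le1/5$ and $|\phi_n|,|\phi_{n+1}|\le1/5$, this means that $\phi_{n+1}-\phi_n=\arg Z_n$. For $n<n_1$, \eqref{eq:alpha} and \eqref{eq:phi} give
\[
\operatorname{Im}Z_n=\rho\sin\alpha_n\operatorname{Re}y_n-(1-\rho\cos\alpha_n)\operatorname{Im}y_n\ge\sigma\Bigl[\frac\ell5(d+|\zeta_n|^2)-2|\zeta_n|\Bigr].
\]
When $\operatorname{Im}Z_n\ge0$, we have $\arg Z_n\ge\operatorname{Im}Z_n/|Z_n|\ge\frac12\operatorname{Im}Z_n$. Consequently, for $n<n_1$,
\begin{equation}\label{eq:ricc}
20|\zeta_n|\le\ell(d+|\zeta_n|^2)\quad\Longrightarrow\quad\phi_{n+1}-\phi_n\ge\Delta_n:=\frac{\sigma\ell}{20}\Bigl(d+\frac{\phi_n^2}4\Bigr).
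\end{equation}

\emph{Step 4: proof of (a).} If $e_*<\ell d/160$, the premise of \eqref{eq:ricc} holds for all $n<n_1$. Then $\phi_{n_1}\ge\ell d/80$, and \eqref{eq:phi} gives $e_*\ge\ell d/160$, a contradiction.

\emph{Step 5: proof of (b).} If $\ell^2d\ge10^6$, the premise of \eqref{eq:ricc} always holds, because $d+|\zeta_n|^2\ge2\sqrt d\,|\zeta_n|$. Define
\[
\Psi(\phi)=\int_0^\phi\frac{\mathrm dt}{d+t^2/4}<\frac\pi{\sqrt d}.
\]
For $n<n_1$ we have $\phi_n\ge0$ and $\Delta_n^2\le d+\phi_n^2/4$. Hence $d+t^2/4\le3(d+\phi_n^2/4)$ for $t\in[\phi_n,\phi_n+\Delta_n]$, and so $\Psi(\phi_{n+1})-\Psi(\phi_n)\ge\sigma\ell/60$. Summing over $n<n_1$ gives $\ell\sqrt d<240\pi<1000$. This contradiction shows that $e_*>1/10$.
\end{proof}

\section{Discussion about Assumptions}\label{app:disc}

\paragraph{Output isolation.}
In a fully connected $\tanh$ network, changing the signs of the incoming weights, the bias and the outgoing weights of one hidden unit leaves the function unchanged. If the Jacobian at $w$ is injective, the resulting parameter $w'$ differs from $w$. Otherwise the unit would vanish, and so would the derivatives with respect to its outgoing weights. Since $\Phi$ is injective on the non-degeneracy ball around $w$, the point $w'$ lies outside that ball. The isolation margin of \citet{zwy}, as defined on all of $\R^p$, is therefore zero for these networks. Assumption~\ref{ass} is not affected by such symmetries.

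\paragraph{The earlier hypotheses give a reference path.}
Suppose that Theorem 27 of \citet{zwy} applies with accuracy $\delta'$. Let the singular values of $A_{w_n}$ along its iterates be at least $4\lambda$, and let the isolation margins exceed $2\delta'$. Take $\bar w_0=w_0$, and for $n\ge1$ let $\bar w_n$ realize the neural proximal map at $u_{n-1}$. Then
\[
\nm{\Phi(\bar w_n)-u_n}\le d:=\max\{\varepsilon,\nm{v_0-u_0}\}\le\delta' .
\]
Isolation places $\bar w_n$ in their non-degeneracy ball around $w_n$. This ball also contains $w_{n+1}$, and on it $\nm{\Phi(w)-\Phi(w')}\ge2\lambda|w-w'|$. Hence $|\bar w_n-w_n|\le\delta'/\lambda$ and $|\bar w_{n+1}-\bar w_n|\le(6\delta'+h_0)/(2\lambda)$. If $\Lambda(6\delta'+h_0)\le2$, Assumption~\ref{ass} follows.

\paragraph{The smallness condition.}
If $m>0$ and $\tau M\le1$, one may take $\Gamma\le3(\tau m)^{-1/2}$. With $d=\varepsilon$, condition (H1) then holds as soon as $\varepsilon/(\tau m)\le1/(1152\Lambda)$. It is thus satisfied whenever the bound \eqref{eq:old} is below a fixed fraction of the curvature radius $1/\Lambda$.

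\paragraph{Measuring the defect on the computed path only.}
The argument behind \eqref{eq:old} needs $\varepsilon$ only at the computed iterates, where it can be of order $\tau$. Even then the bound can lose a square root. In $\R^2$, take
\[
\Phi(w)=\bigl(w,\ d\sin(w/\sqrt d)\bigr),\qquad\F[u]=\tfrac12\nm{u-(1,0)}^2,\qquad u_0=v_0=0 .
\]
We may take $\lambda=\frac12$, $L=1$ and $\Gamma=6$, so Theorem~\ref{thm:main} bounds the error by $48d$ for small $d$ and $\tau$. The curve has slope $\sqrt d$ at the origin. As $\tau\to0$, the first one-step defect is therefore $(1+o(1))\,\tau\sqrt{d/(1+d)}$, and \eqref{eq:old} gives no better than order $\sqrt d$.

\end{document}
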